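\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,braket}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\pS}{p_{\mathrm{S}}}
\newcommand{\pW}{p_{\mathrm{W}}}
\newcommand{\pG}{p_{\mathrm{G}}}

\begin{document}

\title{Sharp thresholds for the optimality of Grover's algorithm with many marked elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ito and Mori proved that Grover's algorithm minimizes the error probability of finding one of $\ell$ marked elements among $N$ with $n\ge1$ queries, under a condition that forces $\ell\le N/4$.
We study the range $N/4<\ell<N/2$ in their model, where the oracle is a phase-flip channel without control.
We assume $(2n+1)\arcsin(1-2\ell/N)<\pi/2$, so that Grover's iteration has not reached its first peak.
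For odd $n$ and large $N$, Grover's algorithm is exactly optimal if $n\le c\sqrt N$ for a constant $c<c_*$, and is not optimal if $n\ge c\sqrt N$ for a constant $c>c_*$.
Here $c_*=0.9599\ldots$ is given by an explicit trigonometric equation.
Under the same assumption, we consider deciding whether $\ell$ or $N-\ell$ elements are marked, using $n+1$ queries to the standard oracle.
For every $N\ge5$, Grover's algorithm followed by one checking query is optimal for this problem if and only if $(2n+1)\arcsin(1/\sqrt N)\le\pi/2$.
\end{abstract}

\maketitle

\section{Introduction}
Grover's algorithm~\cite{grover} is one of the few quantum algorithms whose error probability is known to be exactly optimal for a given number of queries.
We ask how far this optimality extends as the number of marked elements grows.

The order of the query complexity of search was determined in~\cite{bbbv,bbht}.
Zalka proved exact optimality for one marked element~\cite{zalka}, and Dohotaru and H{\o}yer gave a proof using angles~\cite{dh}.
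Ito and Mori treated search with $\ell$ marked elements among $N$ as a quantum channel group discrimination problem~\cite{im}.
Using the Bures angle, they proved that Grover's algorithm with $n$ queries is optimal whenever $(2n+1)\arcsin\sqrt{\ell/N}\le\pi/2$.
Their problem is posed for all $\ell\le N/2$, but for $n\ge1$ this condition requires $\ell\le N/4$.

With a controlled oracle, search would be easy in the remaining range.
A phase-flip channel, however, is the same for the marked set and for its complement, so the problem becomes harder as $\ell$ approaches $N/2$.
Its counterpart for the standard oracle is the weight decision problem: decide whether $\ell$ or $N-\ell$ elements are marked.
Braunstein et al.\ solved this problem with Grover's iteration~\cite{braunstein}.
Its query complexity~\cite{nw} and its optimal bias for a given number of queries~\cite{pyy} are known up to constant factors.
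He et al.\ obtained much more precise bounds for zero error, with lower bounds that hold when the marked fractions are fixed and $N$ is sufficiently large~\cite{he}.
At the other extreme, if $N-2\ell=1$, then $(N+1)/2$ queries suffice~\cite{ais}, whereas Grover's iteration uses about $\pi N/4$.
Exact optimality must therefore end somewhere.
We know of no earlier result that locates this point.

We locate it for both problems, for query numbers before the first peak of Grover's iteration.
For weight decision we obtain a necessary and sufficient condition at finite $N$.
The threshold is the time, about $\frac\pi4\sqrt N$, that Grover's algorithm takes to find a \emph{single} marked element, although no such instance occurs in the problem.
For search with an odd number of queries, the threshold is $(c_*+o(1))\sqrt N$ with $c_*=0.9599\ldots$.
Neither threshold depends on $\ell$.

Following Ambainis~\cite{ambainis}, we decompose the space of oracles into irreducible representations of the symmetric group.
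We then replace the single angle of the earlier optimality proofs by one angle for each representation and each time.
This gives a time-dependent potential, of the kind that appears in the dual of the semidefinite program of Barnum, Saks, and Szegedy~\cite{bss}.
The potential is valid when the angles satisfy a local inequality.
Beyond the thresholds, we use violations of that inequality to construct algorithms that beat Grover's.

Sections~\ref{sec:tools} and~\ref{sec:problems} introduce the tools and the problems.
Section~\ref{sec:main} states four theorems, Section~\ref{sec:app} applies them, and Section~\ref{sec:proofs} proves them.
Section~\ref{sec:concl} describes what remains open.

\section{Levels, blocks, and quadratic forms}\label{sec:tools}
Let $\ell<N/2$, let $\Xi$ be the set of $\ell$-element subsets of $\{1,\dots,N\}$, and let $X:=\mathbb C^\Xi$.
The operator $Z_i$ multiplies $\ket\xi$ by $-1$ if $i\in\xi$ and by $1$ otherwise.
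Put
\[
\mu_j:=\arcsin\frac{N-2\ell}{N-2j}\quad(0\le j<\ell),\qquad \mu:=\mu_0 .
\]

\begin{definition}[Levels and blocks]
Regard $X$ as the subspace of $N$ qubits of Hamming weight $\ell$.
For $0\le j\le\ell$, \emph{level} $j$ is the subspace $V_j\subseteq X$ of total spin $N/2-j$.
For a fixed index $i$, \emph{block} $j$ is the subspace of $X$ in which the qubits other than $i$ have total spin $(N-1)/2-j$.
\end{definition}

The following is the standard Clebsch--Gordan rule for adding one spin $1/2$.

\begin{proposition}\label{prop:cg}
The levels are inequivalent irreducible representations of the symmetric group, and $V_0$ is spanned by the uniform superposition.
For each $i$, the space $X$ is the orthogonal sum of blocks $0,\dots,\ell$, and block $\ell$ lies in $V_\ell$.
For $j<\ell$, block $j$ has the form $\mathbb C^2\otimes K_j$, where the first component lies in $V_j$ and the second in $V_{j+1}$.
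On this block, permutations fixing $i$ act only on $K_j$, and
\begin{equation}\label{eq:cg}
Z_i=\begin{pmatrix}\sin\mu_j&\cos\mu_j\\ \cos\mu_j&-\sin\mu_j\end{pmatrix}\otimes I .
\end{equation}
\end{proposition}

For $\nu\in\mathbb R$ and $\alpha,\beta\in(0,\pi/2)$, define
\begin{align*}
U_\nu(u,v)&:=(u\cos\nu-v\sin\nu,\ u\sin\nu+v\cos\nu),\\
B_\nu(u,v)&:=(u^2-v^2)\sin\nu+2uv\cos\nu,\\
Q_{\alpha,\beta}(u,v)&:=v^2\cot\beta-u^2\tan\alpha .
\end{align*}
Thus $U_\nu$ is a rotation, and $B_\nu(\cos\gamma,\sin\gamma)=\sin(2\gamma+\nu)$.

\begin{lemma}\label{lem:det}
Let $\alpha,\beta,\alpha',\beta',\Theta\in(0,\pi/2)$.
The quadratic forms
\[
D:=Q_{\alpha,\beta}-Q_{\alpha',\beta'}\circ U_\nu,\qquad
E:=(u^2+v^2)\sin\Theta+Q_{\alpha,\beta}\cos\Theta-B_\nu
\]
have determinants
\begin{align}
\det D&=\frac{\sin(\alpha'-\alpha)\sin(\beta'-\beta)-\sin^2\nu\cos(\alpha-\beta)\cos(\alpha'-\beta')}{\cos\alpha\cos\alpha'\sin\beta\sin\beta'},\label{eq:detD}\\
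\det E&=\cos\Theta\,\frac{\sin(\Theta-\alpha-\beta)-\sin\nu\cos(\alpha-\beta)}{\cos\alpha\sin\beta}.\label{eq:detE}
\end{align}
If $\det D\ge0$, $\alpha'\ge\alpha$, and $\beta'\ge\beta$, then $D\ge0$.
If $\det E\ge0$ and $\beta\le\Theta$, then $E\ge0$.
\end{lemma}
The calculation is in Appendix~\ref{apx:det}.

\section{Search and weight decision problems}\label{sec:problems}
Let $A$ be an $N$-dimensional system, and put $O^\xi:=I-2\sum_{i\in\xi}\ket i\!\bra i$.
Algorithms are adaptive and have a working system $R$ of arbitrary finite dimension.

\begin{definition}[Search problem~\cite{im}]
A set $\xi\in\Xi$ is chosen uniformly.
An algorithm queries the channel $\rho\mapsto O^\xi\rho\,O^\xi$ and must output an element of $\xi$.
We write $\pS(n)$ for the minimum error probability with $n$ queries.
\end{definition}

\begin{definition}[Weight decision problem]
A set $\xi\in\Xi$ is chosen uniformly.
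The marked set $\zeta$ is $\xi$ or its complement, each with probability $1/2$.
An algorithm queries $I\oplus O^\zeta$ and must output $|\zeta|$.
We write $\pW(q)$ for the minimum error probability with $q$ queries.
\end{definition}

The operator $I\oplus O^\zeta$ is the standard bit-flip oracle, with its target qubit written in the Hadamard basis.
Throughout the paper we assume
\begin{equation}\label{eq:standing}
N\ge5,\qquad \ell<N/2,\qquad n\ge1,\qquad \Theta:=(2n+1)\mu<\pi/2 .
\end{equation}
These assumptions imply $\ell>N/4$, and hence $\ell\ge2$.
Put
\[
\pG:=\tfrac12(1-\sin\Theta).
\]
Since $\arcsin\sqrt{\ell/N}=\pi/4-\mu/2$, Grover's algorithm with $n$ iterations outputs an element of $\xi$ with probability $\frac12(1-(-1)^n\sin\Theta)$.
For odd $n$ its error probability is $\pG$.
For even $n$ it fails more often than it succeeds, so we study search for odd $n$.

Complementing $\xi$ changes only the sign of $O^\xi$.
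It therefore leaves the output distribution of a search algorithm unchanged.
Querying the output element turns such an algorithm into a weight decision algorithm, and we obtain
\begin{equation}\label{eq:reduction}
\pW(n+1)\le\pS(n),\qquad \pW(n+1)\le\pG .
\end{equation}
The second inequality holds for both parities of $n$, because the answer can be reversed~\cite{braunstein}.

\section{Main results}\label{sec:main}
The first two theorems determine exactly when Grover's algorithm is optimal for weight decision.

\begin{theorem}\label{thm:1}
Assume~\eqref{eq:standing} and
\begin{equation}\label{eq:threshold}
(2n+1)\arcsin\frac1{\sqrt N}\le\frac\pi2 .
\end{equation}
Then $\pW(n+1)=\pG$.
If $n$ is odd, then also $\pS(n)=\pG$.
\end{theorem}

\begin{theorem}\label{thm:2}
Assume~\eqref{eq:standing}.
If~\eqref{eq:threshold} fails, then $\pW(n+1)<\pG$.
\end{theorem}

For search, optimality lasts longer.
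Let $s_*=1.9198\ldots$ be the unique solution in $(0,\pi)$ of
\begin{equation}\label{eq:root}
\sqrt2\,\sin(\sqrt2\,s)=\sin(2s)\cos(\sqrt2\,s),
\end{equation}
and put $c_*:=s_*/2$.
Existence and uniqueness are shown in Appendix~\ref{apx:ode}.

\begin{theorem}\label{thm:3}
For every $0<c<c_*$ there is $N_0(c)$ with the following property.
If~\eqref{eq:standing} holds, $N\ge N_0(c)$, $n$ is odd, and $n\le c\sqrt N$, then $\pS(n)=\pG$.
\end{theorem}

\begin{theorem}\label{thm:4}
For every $c>c_*$ there is $N_0(c)$ with the following property.
If~\eqref{eq:standing} holds, $N\ge N_0(c)$, $n$ is odd, and $n\ge c\sqrt N$, then $\pS(n)<\pG$.
\end{theorem}

Theorems~\ref{thm:2} and~\ref{thm:4} assert a strict improvement and do not estimate its size.

\section{Applications}\label{sec:app}
\subsection{Application of Theorems~\ref{thm:1},~\ref{thm:3}, and~\ref{thm:4}: The range of $\ell$ for optimal search}
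Say that Grover's algorithm is \emph{optimal throughout} if $\pS(n)=\pG$ for every odd $n$ satisfying~\eqref{eq:standing}.
Put $a_*:=\pi/(4c_*)=0.818\ldots$.

\begin{corollary}
Let $N\ge5$ and $N/4<\ell<N/2$.
Grover's algorithm is optimal throughout if $N-2\ell\ge\sqrt N$.
For fixed $a>0$ and sufficiently large $N$, it is optimal throughout if $a>a_*$ and $N-2\ell\ge a\sqrt N$, and it is not if $a<a_*$ and $N-2\ell\le a\sqrt N$.
\end{corollary}
\begin{proof}
If $N-2\ell\ge\sqrt N$, then $\mu\ge\arcsin(1/\sqrt N)$, so~\eqref{eq:standing} implies~\eqref{eq:threshold}.
In general, the largest odd $n$ allowed by~\eqref{eq:standing} lies between $\pi/(4\mu)-3$ and $\pi/(4\mu)$.
Theorems~\ref{thm:3} and~\ref{thm:4} give the other claims.
\end{proof}

\subsection{Application of Theorem~\ref{thm:1}: Weight decision with zero error}
A special case of~\cite[Theorem~1]{he} states that $q\ge2$ queries solve weight decision with zero error if $(2q-1)\mu\ge\pi/2$.
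Theorem~\ref{thm:1} gives the matching lower bound in an explicit range.

\begin{corollary}
If $N/4<\ell\le(N-\sqrt N)/2$, the exact quantum query complexity of distinguishing $\ell$ marked elements from $N-\ell$ is
\[
q_*=\left\lceil\frac{\pi}{4\arcsin(1-2\ell/N)}+\frac12\right\rceil .
\]
\end{corollary}
\begin{proof}
The integer $n=q_*-2$ satisfies~\eqref{eq:standing} and~\eqref{eq:threshold}.
Hence $\pW(q_*-1)>0$.
\end{proof}

\section{Proofs of the Theorems}\label{sec:proofs}
\subsection{Idea of the proofs}
We make all operations unitary and keep $\xi$ in the register $X$, which starts in the uniform superposition.
A query to the channel is then $O:=\sum_iZ_i\otimes\ket i\!\bra i_A$.
The \emph{mass} of a level is the squared norm of the projection of the joint state onto that level.
Operations on $AR$ preserve all masses, and a query moves mass by at most one level.

Time $t$ means that $t$ queries have been made.
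For a fixed index $i$, let $a^-$ and $a^+$ be the components of block $j$ on levels $j$ and $j+1$.
At time $t$ we use the coordinates
\[
(u,v):=\begin{cases}(a^-,a^+)&\text{if }j+t\text{ is even},\\ (a^+,-a^-)&\text{if }j+t\text{ is odd}.\end{cases}
\]
By~\eqref{eq:cg}, a query applies $U_{\mu_j}$ and then changes the sign of $v$, which affects no mass.
The block contributes $(-1)^{j+t}B_{\mu_j}(u,v)$ to $\langle O\rangle$.
When $u$ and $v$ are vectors, we read $u^2,v^2,uv$ as $\|u\|^2,\|v\|^2,\operatorname{Re}\langle u,v\rangle$.
Nonnegative forms remain nonnegative under this reading.

A search algorithm may be assumed to end by measuring $A$.
For odd $n$, its error probability $p$ satisfies
\begin{equation}\label{eq:bias}
1-2p=-\langle O\rangle=\sum_{i,j}(-1)^jB_{\mu_j}(u_{i,j},v_{i,j}).
\end{equation}

Grover's algorithm stays in block $0$, where the polar angle of $(u,v)$ at time $t$ is $t\mu$.
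Higher blocks rotate faster, but moving mass into them has a cost.
The thresholds are the times at which this cost can first be recovered.
A weight decision algorithm can finish in block $1$ by reversing its answer there.
A search algorithm sees the unfavorable sign of block $1$ in~\eqref{eq:bias}, and it first gains by finishing in block $2$.

To measure the cost, we choose angles $\gamma_t(j)$ and give level $j$ at time $t$ the weight
\[
w_t(j):=\begin{cases}-\tan\gamma_t(j)&\text{if }j+t\text{ is even},\\ \cot\gamma_t(j)&\text{if }j+t\text{ is odd}.\end{cases}
\]
Let $P_{t,j}(u,v)$ be the weighted mass of block $j$ at time $t$.
It equals $Q_{\alpha,\beta}(u,v)$ with $\{\alpha,\beta\}=\{\gamma_t(j),\gamma_t(j+1)\}$.
A query decreases it by
\[
D_{t,j}:=P_{t,j}-P_{t+1,j}\circ U_{\mu_j}.
\]
Put $\delta^+:=\gamma_{t+1}(j+1)-\gamma_t(j)$ and $\delta^-:=\gamma_{t+1}(j)-\gamma_t(j+1)$.
By Lemma~\ref{lem:det}, we have $D_{t,j}\ge0$ if
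\begin{equation}\label{eq:local}
\begin{gathered}
\delta^+\ge0,\qquad\delta^-\ge0,\\
\sin\delta^+\sin\delta^-\ge\sin^2\mu_j\,
\cos\bigl(\gamma_t(j+1)-\gamma_t(j)\bigr)\cos\bigl(\gamma_{t+1}(j+1)-\gamma_{t+1}(j)\bigr).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:lower}
Let $n<\ell$, and let $\gamma_t(j)\in[0,\Theta]$ for $0\le t\le n$ and $0\le j\le t+1$.
Put $\gamma_{n+1}(j):=\Theta-\gamma_n(j)$.
\begin{enumerate}
\item[(a)] If~\eqref{eq:local} holds for $0\le j\le t\le n$, then $\pW(n+1)\ge\pG$.
\item[(b)] If $n$ is odd,~\eqref{eq:local} holds for $0\le j\le t<n$, and
\begin{equation}\label{eq:final}
\sin\bigl(\Theta-\gamma_n(j)-\gamma_n(j+1)\bigr)\ge(-1)^j\sin\mu_j\cos\bigl(\gamma_n(j+1)-\gamma_n(j)\bigr)
\end{equation}
for $0\le j\le n$, then $\pS(n)\ge\pG$.
\end{enumerate}
\end{lemma}
\begin{proof}
Adding a small $\epsilon>0$ to every angle and $2\epsilon$ to $\Theta$ preserves the hypotheses.
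We may thus assume that all angles are positive, and let $\epsilon\to0$ at the end.

For (b), let $W$ be the total weighted mass.
It starts at $w_0(0)\le0$.
Only blocks $j\le t$ are occupied at time $t$, so $W$ never increases.
By~\eqref{eq:final}, the form $E$ of Lemma~\ref{lem:det} with $\nu=\mu_j+j\pi$ is nonnegative in every occupied block at time $n$.
Summing and using~\eqref{eq:bias} gives $1-2p\le\sin\Theta+W\cos\Theta\le\sin\Theta$.

For (a), store the choice between $\xi$ and its complement in a qubit that starts in $\ket+$.
A query acts as $\sigma_z\otimes O$ on one subspace of the query register and as the identity on the other.
At time $t$, give the eigenspace $\sigma_x=(-1)^\tau$ the label $\tau\in\{t-1,t\}$.
Let $M(\tau,j)$ be its mass on level $j$, and put $W:=\sum_{\tau,j}w_\tau(j)M(\tau,j)$.
Initially $M(0,0)=1$, so $W\le0$.

On the first subspace, a query changes the label from $\tau$ to $\tau+1$.
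On the second, it keeps the label $t$ and changes $t-1$ to $t+1$.
In particular, $M(\tau,j)=0$ whenever $j>\tau$.
The first action does not increase $W$, because $D_{\tau,j}\ge0$.
For the second,~\eqref{eq:local} gives $\gamma_{t+1}(j)\ge\gamma_t(j+1)\ge\gamma_{t-1}(j)$, and so $w_{t+1}(j)\le w_{t-1}(j)$.
Thus $W\le0$ at time $n+1$.

The quantity $1-2p$ is the expectation of $\sigma_z$ times an observable of the algorithm of norm at most one.
This operator preserves levels and exchanges labels.
Hence
\[
1-2p\le\sum_j2\sqrt{M(n,j)M(n+1,j)}
\le\sum_{\tau,j}\bigl(\sin\Theta+w_\tau(j)\cos\Theta\bigr)M(\tau,j)\le\sin\Theta .
\]
For the middle inequality, note that the two angles $\alpha,\beta$ of level $j$ sum to $\Theta$.
Its two coefficients are therefore $\sin\beta/\cos\alpha$ and $\cos\alpha/\sin\beta$, which are positive and have product one.
\end{proof}

Three of the proofs use the same angles on level $2$.
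For $0<h<\pi/2$ and $1\le t\le\pi/h-1$, put
\begin{equation}\label{eq:f}
g_t:=-\tan h\cot(th),\qquad f_t:=\arctan(g_t\tan\mu).
\end{equation}
The sequence $f_t$ increases, $f_1=-\mu$, and $|f_t|\le\mu$.
The addition formulas give $(1+g_{t+1})(1-g_t)=1/\cos^2h$.
Equivalently,
\begin{equation}\label{eq:riccati}
\sin(\mu+f_{t+1})\sin(\mu-f_t)=\frac{\sin^2\mu}{\cos^2h}\cos f_t\cos f_{t+1}.
\end{equation}
Recall that $\sin\mu_1=\sin\mu/(1-2/N)$.
For $\gamma_t(1)=t\mu$ and $\gamma_t(2)=t\mu+f_t$, condition~\eqref{eq:local} therefore holds in block $1$ exactly when $\cos h\le1-2/N$.

\subsection{Proof of Theorem~\ref{thm:1}}
Take $h=\pi/(2n+1)$.
Then~\eqref{eq:threshold} is equivalent to $\cos h\le1-2/N$, that is, to $N\ge1/\sin^2(h/2)$.
It gives $N\ge11$ for $n=2$ and $N\ge(4n+2)^2/\pi^2\ge6n$ for $n\ge3$.
Thus $n\le2N/11$ for $n\ge2$, and $n<\ell$ in all cases.
Define
\[
\gamma_t(0)=\gamma_t(1):=t\mu,\qquad \gamma_t(j):=t\mu+(j-1)f_t\quad(j\ge2).
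\]
For $t\le n$ we have $-\mu\le f_t\le0$, so $\gamma_t(j)\in[0,\Theta]$ for $j\le t+1$.
Since $f_{n+1}=-f_n$, the same formula gives $\gamma_{n+1}(j)=\Theta-\gamma_n(j)$.
Condition~\eqref{eq:local} is an equality for $j=0$, and it holds for $j=1$ by~\eqref{eq:riccati}.

Now let $2\le j\le t\le n$.
Put $d:=f_{t+1}-f_t$, $x:=(j-1)d$, and $C:=\mu+d/2$.
Let $\delta^\pm>0$ be the increments for block $1$, whose mean is $C$.
The increments for block $j$ are $\delta^\pm+x$, and the cosines in~\eqref{eq:local} are the same as for block $1$.
We have
\[
\sin(\delta^++x)\sin(\delta^-+x)-\sin\delta^+\sin\delta^-=\sin^2(C+x)-\sin^2C
\]
and $0<\sin\delta^+\sin\delta^-\le\sin^2C$.
It therefore suffices to prove
\begin{equation}\label{eq:ratio}
\frac{\sin(C+x)}{\sin C}\ge\frac{\sin\mu_j}{\sin\mu_1}=1+\frac{2(j-1)}{N-2j}.
\end{equation}

We first bound $C+x=\mu+(j-\frac12)d$, using $d\le(g_{t+1}-g_t)\tan\mu$.
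If $n=2$, then $\mu<\pi/10$ and $g_3-g_2<0.48$, so $C+x<0.57$.
Let $n\ge3$.
The differences
\[
g_{t+1}-g_t=\frac{2\tan h\sin h}{\cos h-\cos((2t+1)h)}
\]
decrease for $t\le n$, so $(t-1)(g_{t+1}-g_t)\le g_t-g_1\le1$.
Since $j-\frac12\le\frac32(t-1)$ and $\mu<\pi/14$, we again obtain $C+x\le\mu+\frac32\tan\mu<0.57$.
In both cases $\sin(C+x)-\sin C\ge0.84x$.

Next, the inequality of arithmetic and geometric means, applied to $1+g_{t+1}$ and $1-g_t$, gives $g_{t+1}-g_t\ge2/\cos h-2\ge4/(N-2)$.
Since $\cos\mu>0.95$,
\[
d\ge\sin d=(g_{t+1}-g_t)\tan\mu\cos f_t\cos f_{t+1}\ge\frac{3.8\sin\mu}{N-2}.
\]
Hence $\sin C\le\sin\mu+d/2\le dN/3.8$.
The left side of~\eqref{eq:ratio} is thus at least $1+3.19(j-1)/N$.
The right side is at most $1+\frac{22}7(j-1)/N$, because $j\le2N/11$.
This proves~\eqref{eq:ratio}.
Lemma~\ref{lem:lower}(a) and~\eqref{eq:reduction} complete the proof.\qed

\subsection{Proof of Theorem~\ref{thm:2}}
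We first show that an algorithm can freely divide the mass of a level between the two blocks that share it.

\begin{lemma}\label{lem:sym}
One can associate a state of $XAR$, called a symmetric state, with each complex unit vector $(a_j^-,a_j^+)_{j<\ell}$, so that the following hold.
The state with $a_0^-=1$ can be prepared without a query.
A query acts on each pair by the matrix in~\eqref{eq:cg}.
The label $j$ can be read from $R$.
Two symmetric states with the same masses $|a_j^-|^2+|a_{j-1}^+|^2$ differ by a unitary on $AR$.
\end{lemma}
\begin{proof}
Use the blocks of the index $1$.
Let $R=\bigoplus_jR_j$, let $\ket{\Omega_j}$ be maximally entangled between $K_j$ and a copy $R_j$, and let $\pi_i$ be the transposition $(1\ i)$ acting on $X$.
Take
\[
\frac1{\sqrt N}\sum_i\ket i_A\otimes\pi_i\sum_j\binom{a_j^-}{a_j^+}\otimes\ket{\Omega_j}.
\]
The first three claims follow from Proposition~\ref{prop:cg}.
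For each $i$, the conditional reduced state on $X$ is invariant under the permutations fixing $i$.
The average of these states is invariant under all permutations.
By Schur's lemma it is determined by the masses, and the last claim follows from the uniqueness of purifications.
\end{proof}

Let $T\le n$.
A \emph{detour} is a family of vectors $x_{t,j}\in\mathbb R^2$, for $1\le t\le T$ and $1\le j<\ell$, read as coordinates of block $j$ at time $t$.
With $x_{0,j}:=0$, we require that $(x_{t,j})_j$ and $(U_{\mu_j}x_{t-1,j})_j$ put the same mass on each of the levels $2,3,\dots$, for every $t$.
Any mismatch on level $1$ will be absorbed by block $0$.
For angles with $\gamma_t(1)=t\mu$, define
\begin{equation}\label{eq:Gamma}
\Gamma:=-\sum_{j\ge1}\Bigl(P_{T,j}(x_{T,j})+\sum_{t=1}^{T-1}D_{t,j}(x_{t,j})\Bigr).
\end{equation}
An empty level contributes zero, whatever its angle.

\begin{lemma}\label{lem:detour}
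Fix a detour.
For small $\eta>0$, one can reach with $T$ queries a symmetric state that has coordinates $\eta x_{T,j}$ in the blocks $j\ge1$ and polar angle $T\mu+\eta^2\Gamma/2+O(\eta^4)$ in block $0$.
\end{lemma}
\begin{proof}
Let $e_t$ be the mass on level $1$ of $U_{\mu_1}x_{t-1,1}$ minus that of $x_{t,1}$.
The contributions of the other levels to~\eqref{eq:Gamma} cancel, so $\Gamma=\sum_{t=1}^Tw_t(1)e_t$.

After query $t$, use Lemma~\ref{lem:sym} to set the coordinates $\eta x_{t,j}$ and to add the mass $\eta^2e_t$ to the level-$1$ component of block $0$.
This is possible for small $\eta$, because block $0$ has coordinates $(\cos t\mu,\sin t\mu)+O(\eta^2)$, both nonzero.
Its polar angle changes by $\eta^2w_t(1)e_t/2+O(\eta^4)$.
Each query adds $\mu$ to that angle.
\end{proof}

The next lemma uses the failure of~\eqref{eq:local} to deliver mass to level $2$ at no cost.

\begin{lemma}\label{lem:supply}
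Suppose that $\cos h>1-2/N$ and $T\le\min\{n,\pi/h-1\}$.
Let $\gamma_t(1)=t\mu$ and $\gamma_t(2)=t\mu+f_t$.
For every $1\le t<T$ and $M\ge0$, there is $x\in\mathbb R^2$ such that $D_{t,1}(x)\le0$ and $U_{\mu_1}x$ has mass $M$ on level $2$.
For $t=1$, the vector $x$ can be chosen with no mass on level $2$.
\end{lemma}
\begin{proof}
By~\eqref{eq:riccati}, the numerator of~\eqref{eq:detD} is negative.
For $t\ge2$ all angles lie in $(0,\pi/2)$, so $D_{t,1}$ is negative on a nonempty open set.
Choose a vector in this set whose image has positive mass on level $2$, and rescale it.
For $t=1$ we have $\beta=\gamma_1(2)=0$.
Multiplying~\eqref{eq:detD} by $\tan\beta$ and letting $\beta\to0$ gives $D_{1,1}(1,0)<0$.
The image of $(1,0)$ has mass $\cos^2\mu_1>0$ on level $2$.
\end{proof}

Suppose now that~\eqref{eq:threshold} fails.
Then $n\ge2$, since $N\ge5$.
Take $h=\pi/(2n+1)$ and $T=n$, so that Lemma~\ref{lem:supply} applies.
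Consider the form
\[
E(x):=\|x\|^2\sin\Theta+P_{n,1}(x)\cos\Theta-B_{\mu_1}(x).
\]
From $g_{n+1}=-g_n$ we get $1-g_n=1/\cos h$.
The numerator in~\eqref{eq:detE} is therefore
\[
\sin(\mu-f_n)-\sin\mu_1\cos f_n=\Bigl(\frac{\sin\mu}{\cos h}-\sin\mu_1\Bigr)\cos f_n<0 .
\]
Choose $x=x_{n,1}$ with $E(x)<0$.
Applying Lemma~\ref{lem:supply} for $t=n-1,\dots,1$ extends it to a detour in block $1$ with $\Gamma\ge-P_{n,1}(x)$.

Prepare the state of Lemma~\ref{lem:detour}, measure $i$ and $j$, and use the last query to check $i$.
Answer $\ell$ if $i$ is marked and $j+n$ is odd, or if $i$ is unmarked and $j+n$ is even.
Otherwise answer $N-\ell$.
Each block then contributes $B_{\mu_j}$ to $1-2p$, so
\begin{align*}
1-2p&=(1-\eta^2\|x\|^2)\sin(\Theta+\eta^2\Gamma)+\eta^2B_{\mu_1}(x)+O(\eta^4)\\
&\ge\sin\Theta-\eta^2E(x)+O(\eta^4).
\end{align*}
This exceeds $\sin\Theta$ for small $\eta$.\qed

\subsection{Proof of Theorem~\ref{thm:3}}
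On the time scale $\sqrt N$, condition~\eqref{eq:local} becomes a chain of Riccati inequalities.
The corresponding equalities are the dressing chain~\cite{vs}, which is solved by Darboux transformations.
We need one such solution.
For $0<s<\pi$, put
\[
y(s):=\cot s\,\sin(\sqrt2\,s)-\sqrt2\cos(\sqrt2\,s),\qquad F:=y'/y,\qquad H:=F+2\cot s .
\]

\begin{lemma}\label{lem:ode}
On $(0,\pi)$ we have $y>0$, $y'>0$, and $y''=2y\cot^2s$, with $y=\frac{\sqrt2}3s^2+O(s^4)$ near zero.
The function $H$ is strictly decreasing, and its zero is $s_*\in(\pi/2,2)$.
On $(0,s_*]$,
\[
F\ge2|\cot s|,\qquad F^2-\cot^2s\ge\tfrac14+\tfrac12(1-s/2)^2 .
\]
\end{lemma}
The proof is in Appendix~\ref{apx:ode}.
Define
\[
\Phi_0=\Phi_1:=0,\qquad\Phi_2:=\cot s,\qquad\Phi_j:=\cot s+F+(j-3)(1-s/2)\quad(j\ge3).
\]
On $(0,s_*)$ these functions satisfy
\begin{equation}\label{eq:chain}
-(\Phi_j+\Phi_{j+1})'\ge(\Phi_{j+1}-\Phi_j)^2+j .
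\end{equation}
Indeed, $F'=2\cot^2s-F^2$ gives equality for $j\le2$.
For $j\ge3$ the left side is $2(F^2-\cot^2s)+j-\frac12$, and Lemma~\ref{lem:ode} applies.

Choose $\epsilon>0$ such that $I:=[\epsilon,\epsilon+2c(1+\epsilon)]$ lies in $(0,s_*)$.
Put
\[
h:=\frac{2(1+\epsilon)}{\sqrt N},\qquad s_t:=\epsilon+th,\qquad\gamma_t(j):=\mu\bigl(t-h\Phi_j(s_t)\bigr).
\]
By Theorem~\ref{thm:1} we may assume $n\ge\sqrt N/2$, so that $\mu=O(h)$.
All implied constants depend only on $c$ and $\epsilon$, and $N$ is taken large.
In particular, $n<\ell$.

On $I$, the function $\Phi_j$ and its first two derivatives are $O(j)$, and $\Phi_{j+1}-\Phi_j=O(1)$.
We need only $j\le n+1$, so $jh=O(1)$.
For $j\le t+1$ we have $\gamma_t(j)=t\mu(1+O(h))\in[0,\Theta]$.

For $j=0$, both~\eqref{eq:local} and~\eqref{eq:final} are equalities.
Let $1\le j\le t<n$, and write $\delta^\pm=\mu(1+x^\pm)$.
Taylor expansion at $s_t$ gives
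\[
x^\pm=\mp h(\Phi_{j+1}-\Phi_j)+O(jh^2),\qquad
x^++x^-=-h^2(\Phi_j+\Phi_{j+1})'+O(jh^3).
\]
Thus $x^\pm=O(h)$ and $\delta^\pm>0$.
For bounded $x$,
\begin{equation}\label{eq:sine}
\sin(\mu(1+x))/\sin\mu=1+x+O(\mu^2|x|).
\end{equation}
Together with~\eqref{eq:chain}, this yields
\[
\frac{\sin\delta^+\sin\delta^-}{\sin^2\mu}\ge1+jh^2-O(jh^3),
\qquad\text{whereas}\qquad
\frac{\sin^2\mu_j}{\sin^2\mu}=1+\frac{jh^2}{(1+\epsilon)^2}+O(jh^3).
\]
Hence~\eqref{eq:local} holds.

The argument of the sine on the left of~\eqref{eq:final} is $\mu(1+x)$, where $x=h(\Phi_j+\Phi_{j+1})(s_n)$.
For $j=1$ the left side is positive and the right side is negative.
For $j\ge2$, the sum $\Phi_j+\Phi_{j+1}$ is at least a positive constant times $j$ on $I$.
This follows from $\Phi_2+\Phi_3=H>0$, $\Phi_3\ge F/2>0$, and $s_*<2$.
By~\eqref{eq:sine}, the left side of~\eqref{eq:final} is $(1+\Omega(jh))\sin\mu$, while $\sin\mu_j=(1+O(jh^2))\sin\mu$.
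Thus~\eqref{eq:final} holds, and Lemma~\ref{lem:lower}(b) completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:4}}
We construct a detour that ends in block $2$ at Grover's angle and has $\Gamma>0$.
Fix $s_1$ with $s_*<s_1<\min\{2,2c\}$.
Integration by parts and Lemma~\ref{lem:ode} give
\[
\int_0^{s_1}\bigl(y'^2+2y^2\cot^2s\bigr)\,ds+2y(s_1)^2\cot s_1=y(s_1)^2H(s_1)<0 .
\]
By dominated convergence, we can fix $s_0\in(0,s_1)$ such that $z:=y-y(s_0)$ satisfies
\[
J:=\int_{s_0}^{s_1}\bigl(z'^2+2z^2\cot^2s\bigr)\,ds+2z(s_1)^2\cot s_1<0 .
\]
Take $h=2/\sqrt N$ in~\eqref{eq:f}, so that $\cos h>1-2/N$.
Put
\[
t_0:=\lceil s_0/h\rceil,\qquad T:=\lfloor s_1/h\rfloor,\qquad z_t:=y(th)-y(t_0h),\qquad\theta_t:=t\mu+f_t .
\]
We use the angles $\gamma_t(1)=t\mu$ and $\gamma_t(2)=\gamma_t(3)=\theta_t$.
For large $N$ we have $2\le t_0<T<n$ and $\mu=O(h)$.
The estimates below are uniform in $\ell$, $n$, and $t_0\le t\le T$.

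Let $\nu_t:=\theta_{t+1}-\theta_t$.
From~\eqref{eq:f} and $\sin\mu_2=\sin\mu/(1-h^2)$, we obtain
\begin{equation}\label{eq:est}
\begin{gathered}
f_t=-\mu h\,(\cot(th)+o(1)),\qquad\nu_t=\mu+\mu h^2(\csc^2(th)+o(1)),\\
\sin\mu_2-\sin\nu_t=-\mu h^2(\cot^2(th)+o(1)),\qquad
\tan\theta_t\le\cot\theta_t=O(h/\mu).
\end{gathered}
\end{equation}

\emph{The detour in block $2$.}
Prescribe the coordinate on level $3$ at time $t$ to be $z_t\sin\theta_t$ for even $t$ and $z_t\cos\theta_t$ for odd $t$.
For $t_0\le t<T$, the values at times $t$ and $t+1$ determine $x_{t,2}=(u,v)$ and its image $(u',v')=U_{\mu_2}(u,v)$.
Set $x_{t,2}=0$ for $t<t_0$, which is consistent with $z_{t_0}=0$.
For even $t$,
\begin{equation}\label{eq:uv}
v=z_t\sin\theta_t,\qquad u'=z_{t+1}\cos\theta_{t+1},\qquad
u=\frac{u'+v\sin\mu_2}{\cos\mu_2},\qquad v'=\frac{v+u'\sin\mu_2}{\cos\mu_2}.
\end{equation}
Substitution, carried out in Appendix~\ref{apx:det}, gives
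\begin{equation}\label{eq:cost}
\begin{split}
\cos^2\mu_2\,D_{t,2}(x_{t,2})
={}&\frac{\tan\theta_t}{\tan\theta_{t+1}}\cos\nu_t
\Bigl[(z_{t+1}-z_t)^2\sin\nu_t-2z_tz_{t+1}(\sin\mu_2-\sin\nu_t)\Bigr]\\
&-(\sin^2\mu_2-\sin^2\nu_t)\bigl(z_t^2\tan\theta_t+z_{t+1}^2\cot\theta_{t+1}\bigr).
\end{split}
\end{equation}
The formulas for odd $t$ follow by replacing $(u,v)$ with $(-v,u)$ and adding $\pi/2$ to both angles.
This substitution commutes with $U_{\mu_2}$ and preserves the weighted mass.
By~\eqref{eq:est}, the ratio of tangents is $1+O(h)$ and the second line of~\eqref{eq:cost} is $O(\mu h^3)$.
For both parities, therefore,
\begin{equation}\label{eq:cost2}
D_{t,2}(x_{t,2})=\mu h^2\bigl(z'(th)^2+2z(th)^2\cot^2(th)+o(1)\bigr).
\end{equation}

At time $T$, take $x_{T,2}=r(\cos T\mu,\sin T\mu)$, with $r$ determined by the prescribed coordinate on level $3$.
Since $\theta_T=T\mu(1+O(h^2))$, we have $r=z_T+O(h^2)$, and
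\begin{equation}\label{eq:end}
P_{T,2}(x_{T,2})=r^2\,\frac{\sin^2T\mu-\sin^2\theta_T}{\sin\theta_T\cos\theta_T}
=\mu h\bigl(2z(s_1)^2\cot s_1+o(1)\bigr).
\end{equation}

\emph{Supplying level $2$.}
We check that block $2$ draws a nonnegative net mass from level $2$ at each time.
Measure its coordinate on that level in units of $\cos\theta_t$ for even $t$ and $\sin\theta_t$ for odd $t$.
By~\eqref{eq:est} and~\eqref{eq:uv}, the preceding query leaves the value $z_{t-1}+O(h^2)$, or zero if $t=t_0$.
The vector $x_{t,2}$ requires $z_{t+1}+O(h^2)$, or $z_T+O(h^2)$ if $t=T$.
We have $z_t\ge0$ and $z_{t+1}-z_t=\Omega(h)$, because $y'$ is bounded away from zero on $[s_0,s_1]$.
The net demand is therefore nonnegative.

Set $x_{T,1}=0$, and apply Lemma~\ref{lem:supply} for $t=T-1,\dots,1$.
At each step, let $M$ be the mass of $x_{t+1,1}$ on level $2$ plus the demand of block $2$ at time $t+1$.
This completes the detour with $D_{t,1}(x_{t,1})\le0$.
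Equations~\eqref{eq:Gamma},~\eqref{eq:cost2}, and~\eqref{eq:end} give
\[
\Gamma\ge-\mu h\,(J+o(1))>0
\]
for all $N$ beyond a bound that depends only on $c$.

\emph{The remaining queries.}
Fix such an instance, and prepare the state of Lemma~\ref{lem:detour}.
From time $T$ on, exchange no mass between blocks.
Block $0$ then reaches the angle $n\mu+\eta^2\Gamma/2+O(\eta^4)$.

By Lemma~\ref{lem:sym}, we may multiply the coordinate $v$ of block $2$ by a phase before each query.
If its angle is $\gamma\in[\mu_2,\pi/4]$, then as the phase varies, the next angle $\arctan|v'/u'|$ takes every value in $[\gamma-\mu_2,\gamma+\mu_2]$.
We can thus move block $2$ from $T\mu$ at time $T$ to
\[
(\Theta-\mu_2)/2=n\mu-(\mu_2-\mu)/2
\]
at time $n$, and then make its coordinates real and positive.
Both occupied blocks are even, so~\eqref{eq:bias} gives
\[
1-2p=(1-\eta^2r^2)\sin\bigl(\Theta+\eta^2\Gamma+O(\eta^4)\bigr)+\eta^2r^2\sin\Theta .
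\]
Since $\Gamma>0$ and $\Theta<\pi/2$, this exceeds $\sin\Theta$ for small $\eta$.\qed

\section{Concluding remarks}\label{sec:concl}
We have found where the exact optimality of Grover's algorithm ends before its first peak: at finite $N$ for weight decision, and to leading order for search with an odd number of queries.
We have not determined the optimal error beyond the thresholds, or the search threshold at finite $N$.
For even $n$ satisfying~\eqref{eq:standing} and~\eqref{eq:threshold}, we obtain only $\pG\le\pS(n)\le\pS(n-1)$.

Ito and Mori asked how bounds based on angles relate to the polynomial method~\cite{beals}.
The quantity $\sin\Theta$ is, up to sign, a Chebyshev polynomial in $1-2\ell/N$.
Nevertheless, Theorem~\ref{thm:1} does not follow from degree and boundedness on Boolean inputs alone.
For $N=5$ and $k$ marked elements, the cubic $(19x-x^3)/30$ in $x=5-2k$ lies in $[-1,1]$ for every $k\in\{0,\dots,5\}$, and it equals $\pm0.6$ for $k=2,3$.
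Theorem~\ref{thm:1} shows that two queries achieve only $1-2\pW(2)=0.568$.

Sums of squares give more.
They bound the symmetrized acceptance polynomial of a $q$-query algorithm at all real weights in $[q-1,N-q+1]$~\cite{lpwy}.
That interval, however, contains all interior Chebyshev extrema only for $q=O(N^{1/3})$.
It would be interesting to derive our thresholds by that method, and to extend them to two weights that do not sum to $N$.

\appendix
\section{Calculations with the quadratic forms}\label{apx:det}
\begin{proof}[Proof of Lemma~\ref{lem:det}]
Put $a=\tan\alpha$, $b=\cot\beta$, $a'=\tan\alpha'$, $b'=\cot\beta'$, and $L=a'+b'$.
The matrix of $D$ is
\[
\begin{pmatrix}a'-a-L\sin^2\nu&-L\sin\nu\cos\nu\\-L\sin\nu\cos\nu&b-b'+L\sin^2\nu\end{pmatrix}.
\]
Its determinant is $(a'-a)(b-b')-(a+b)L\sin^2\nu$, which is~\eqref{eq:detD}.
Its trace is $(a'-a)+(b-b')$, which gives the first positivity claim.

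Next put $\rho=\sin(\Theta-\alpha)/\cos\alpha$ and $\lambda=\cos(\Theta-\beta)/\sin\beta$.
The matrix of $E$ has diagonal entries $\rho-\sin\nu$ and $\lambda+\sin\nu$, and off-diagonal entry $-\cos\nu$.
Its determinant is $\rho\lambda-1-(\lambda-\rho)\sin\nu$, where
\[
\rho\lambda-1=\frac{\cos\Theta\sin(\Theta-\alpha-\beta)}{\cos\alpha\sin\beta},\qquad
\lambda-\rho=\frac{\cos\Theta\cos(\alpha-\beta)}{\cos\alpha\sin\beta}.
\]
This proves~\eqref{eq:detE}.
If $\beta\le\Theta<\pi/2$, then $\lambda>1$, so the second diagonal entry is positive.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:cost}]
Write $\theta=\theta_t$, $\theta'=\theta_{t+1}$, $\nu=\theta'-\theta$, and $S=\sin\mu_2$.
By~\eqref{eq:uv}, the left side of~\eqref{eq:cost} is
\[
(1-S^2)(v^2\cot\theta+u'^2\tan\theta')-(u'+Sv)^2\tan\theta-(v+Su')^2\cot\theta' .
\]
With $\varrho=\tan\theta/\tan\theta'$, this equals
\[
\Bigl(z_t^2\frac{\sin\theta}{\sin\theta'}+z_{t+1}^2\frac{\cos\theta'}{\cos\theta}\Bigr)\sin\nu
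-2S\varrho\,z_tz_{t+1}\cos\nu-S^2\bigl(z_t^2\tan\theta+z_{t+1}^2\cot\theta'\bigr).
\]
At $S=\sin\nu$, this polynomial in $S$ has the value $\varrho(z_{t+1}-z_t)^2\sin\nu\cos\nu$.
Adding its change between $S=\sin\nu$ and $S=\sin\mu_2$ gives~\eqref{eq:cost}.
\end{proof}

\section{Proof of Lemma~\ref{lem:ode}}\label{apx:ode}
Direct differentiation gives $y''=2y\cot^2s$, and the expansion at zero follows from the Taylor series.
Thus $y$ and $y'$ are positive near zero, and the differential equation keeps them positive on $(0,\pi)$.
From $F'=2\cot^2s-F^2$ we get $H'=-2-F^2<0$.
Moreover,
\[
\sqrt2\,Hy\sin^2s=\sqrt2\,(y\sin^2s)'=\sqrt2\sin(\sqrt2\,s)-\sin(2s)\cos(\sqrt2\,s).
\]
The right side is positive at $s=\pi/2$ and less than $-0.28$ at $s=2$.
Hence~\eqref{eq:root} has exactly one solution $s_*$ in $(0,\pi)$, and it lies in $(\pi/2,2)$.

On $(0,s_*]$, the inequality $H\ge0$ gives $F\ge-2\cot s$.
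The function $y'\sin^2s-y\sin2s$ vanishes at zero and has derivative $2y\sin^2s>0$, which gives $F\ge2\cot s$.
Consequently $F^2-\cot^2s\ge\frac34F^2$.

Put $r=1/F$ and $\psi=\frac14+\frac12(1-s/2)^2$.
It remains to show $r^2\psi\le3/4$.
We have $r(0+)=0$, $r'=1-2r^2\cot^2s\in[\frac12,1]$, and $r(\pi/2)=-\sqrt2\cot(\pi/\sqrt2)<1.08$.
These facts give the following bounds.
\[
\begin{array}{c|ccc}
&(0,1]&[1,\pi/2]&[\pi/2,s_*]\\\hline
r\le&1&1.08&1.51\\
\psi\le&3/4&3/8&0.28
\end{array}
\]
In each column $r^2\psi\le3/4$.\qed

\end{document}
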